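# ON THE EXISTENCE OF TRAJECTORIES OF THE CONTINUOUS LINEARIZATION METHOD WITH CONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the continuous linearization method with changeable metric, applied to a variational inequality with a cone constraint in a Hilbert space, has trajectories. Under Lipschitz and Slater conditions it does, provided the derivative of the constraint map is compact. Without compactness the answer is negative. In an infinite-dimensional separable Hilbert space we construct a projection problem, satisfying all hypotheses of Jaćimović's convergence theorem, whose only trajectory, even locally in time, is the constant one at the solution. With a quadratic constraint, all trajectories from an open set of strictly feasible points can terminate in finite time. We also determine which vector fields the method generates on bounded subsets of a separable space, up to one auxiliary coordinate.

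*Key words.* Continuous methods, linearization, cone constraints, Peano's theorem

## 1. Introduction

Let $H$ be a real Hilbert space, $U_0\subseteq H$ a closed convex set, and $X$ a real normed space ordered by a closed convex cone $K$. Let $g:H\to X$ be Fréchet differentiable and convex with respect to this order. Given $F:H\to H$, consider the problem of finding $x_*\in U$ such that

$$\langle F(x_*),x-x_*\rangle\ge0\quad\text{for all }x\in U=\{x\in U_0: g(x)\le0\}. \tag{1}$$

In [1], Jaćimović proposed to solve (1) by a differential equation whose right-hand side is a projection onto the linearized constraint. His theorem describes a trajectory $x(t)$ as $t\to\infty$, and the existence of this trajectory is taken for granted. But the set onto which one projects moves with $x(t)$, so the right-hand side need not be Lipschitz, and Peano's theorem is not available in $H$. Does the method have trajectories?

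Under Lipschitz and Slater conditions the answer is positive if the operators $g'(x)$ are compact, for instance if there are finitely many constraints (Theorem 2). In the generality of [1] it is negative, already for the problem of projecting a point of an infinite-dimensional separable space $H$ onto $U$, with the Euclidean metric and $X=C[0,1]$:

- for a suitable quadratic $g$, every trajectory from some open set of strictly feasible points reaches in finite time a non-optimal point beyond which it cannot be continued (Theorem 4);
- for a suitable $g$ with Lipschitz derivative, **no point other than the solution lies on any trajectory, however short** (Theorem 5).

The first example rests on a description of the vector fields that the method can generate (Theorems 1 and 3). On bounded subsets of a separable space, and up to one auxiliary coordinate, Lipschitz data give exactly the $\frac12$-Hölder fields. Smoother data give a smaller class, all of which is obtained from quadratic constraints.

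## 2. Method

Put

$$\ell(x,p)=g(x)+g'(x)(p-x),\qquad U(x)=\{p\in U_0:\ell(x,p)\le0\}.$$

By convexity, $\ell(x,p)\le g(p)$, so $U\subseteq U(x)$. Given self-adjoint positive operators $G(x)$ and a number $\gamma\in[0,\gamma_1]$, let $p_\gamma(x)$ be the minimizer over $U(x)$ of

$$q(x,p)=\tfrac12\langle G(x)(p-x),p-x\rangle+\gamma\langle F(x),p-x\rangle .$$

This is the projection of $x-\gamma G^{-1}(x)F(x)$ onto $U(x)$ in the metric $G(x)$. The method of [1] is

$$x'(t)=v_{\gamma(t)}(x(t)),\qquad v_\gamma(x)=p_\gamma(x)-x. \tag{2}$$

A *trajectory* is a $C^1$ solution of (2) on a nondegenerate interval. We drop the index $\gamma$ when it is fixed. We use the following conditions.

**(A1)** There is a *Slater point*, that is, $x_c\in U_0$ with $-g(x_c)\in\operatorname{int}K$.

**(A2)** $F$ and $g'$ are Lipschitz on $H$ with constant $L$.

**(A3)** $mI\le G(x)\le MI$ with $m>0$, and $G$ is Lipschitz on bounded sets.

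The theorem of [1] assumes (A1), (A2), the bounds in (A3), monotonicity of $F$, solvability of (1), that $G$ is a Hessian, and that $\gamma$ is continuous with

$$0<\gamma_0\le\gamma(t)\le\gamma_1,\qquad \gamma_1L(1+2\|\lambda^*\|)<3m,$$

where $\lambda^*$ is a Lagrange multiplier of (1).

All our examples are of one simple type. In a *model problem*:

- $H$ is separable, $U_0=H$, $G\equiv I$, $\gamma\equiv1$, and $F(x)=x-a$ for some $a\in H$;
- $X=C[0,1]$, and $K$ is the cone of nonnegative functions;
- (A1) holds, $g'$ is $1$-Lipschitz, and every multiplier satisfies $\|\lambda^*\|\le\frac12$.

Then $x_*=P_U(a)$, and (2) reads $x'+x=P_{U(x)}(a)$. A model problem satisfies (A1)–(A3) and all hypotheses of [1], with $m=M=L=\gamma_1=1$. We call $g$ *quadratic* if it is a continuous polynomial of degree at most two.

For convex programs in $\mathbf R^n$, method (2) goes back to [2]. With $G=I$, $H=\mathbf R^n$ and finitely many constraints it is now also called the safe monotone flow, and existence and uniqueness under constraint qualifications are proved in [3]. Slater's condition alone does not make the solution of a parametric program Lipschitz [5]. The consequences for differential equations in $\mathbf R^n$, where existence survives and uniqueness may fail, are studied in [4]. Hölder estimates like Theorem 1(a) below are well known; see [6].

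Equations without solutions in a Hilbert space were constructed by Yorke [7], Godunov [8] and, with a prescribed non-Osgood modulus of continuity, Shkarin [9]. From this literature we borrow a parabolic rescaling and Shkarin's truncation map, together with the way it is used, as presented in [10]. In those works the field can be chosen freely. Here it must be produced by (2) from convex data.

## 3. Existence of trajectories

Let $D$ be a bounded subset of a Hilbert space $E$. We call a map $f$ from $D$ to a Hilbert space *convexly dominated* if there are $V:D\to\mathbf R$ and a bounded map $\xi:D\to E$ such that

$$\|f(y)-f(x)\|^2\le V(y)-V(x)-\langle\xi(x),y-x\rangle,\qquad x,y\in D. \tag{3}$$

Such a $V$ is Lipschitz. The convexly dominated maps form a linear space, which contains the Lipschitz maps (take $V=C\|x\|^2$). Interchanging $x,y$ in (3) and adding gives

$$2\|f(y)-f(x)\|^2\le\langle\xi(y)-\xi(x),y-x\rangle,$$

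so $f$ is $\frac12$-Hölder. The converse fails: for $f(t)=\sqrt t$ on $[0,1]$, this inequality at the points $2^{-n}$ makes $\xi$ unbounded.

**Lemma 1.** *Let (A1)–(A3) hold. Then $\|v(x)\|\le C(1+\|x\|)$. For every $x$ there is $\nu(x)\ge0$ in $X^*$ such that $\langle\nu(x),\ell(x,p(x))\rangle=0$ and $p(x)$ minimizes $\mathcal L(x,\cdot,\nu(x))$ over $U_0$, where*

$$\mathcal L(x,p,\nu)=q(x,p)+\langle\nu,\ell(x,p)\rangle .$$

*The map $\nu$ is bounded on bounded sets. These bounds are uniform in $\gamma\in[0,\gamma_1]$.*

*Proof.* Since $x_c\in U(x)$,

$$\tfrac m2\|v(x)\|^2-\gamma\|F(x)\|\,\|v(x)\|\le q(x,p(x))\le q(x,x_c)\le C(1+\|x\|)^2,$$

which gives the first claim. The cone $K$ contains a ball of some radius $r$ about $-g(x_c)$, and hence the ball of radius $r$ about $-\ell(x,x_c)$. The Kuhn–Tucker theorem under Slater's condition [11, §8.3] provides $\nu(x)$. Finally,

$$q(x,p(x))\le\mathcal L(x,x_c,\nu(x))\le q(x,x_c)-r\|\nu(x)\|. \qquad\square$$

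**Theorem 1.** *Let (A1)–(A3) hold, and let $B\subset H$ be a ball.*

*(a) The map $(x,\gamma)\mapsto v_\gamma(x)$ is $\frac12$-Hölder on $B\times[0,\gamma_1]$.*

*(b) If $F$, $G$ and $g'$ have derivatives that are Lipschitz on bounded sets, then each $v_\gamma$ is convexly dominated on $B$.*

*Proof.* Put $W(x)=q(x,p(x))$. For $x,y\in B$ write $h=y-x$ and $\Delta p=p(y)-p(x)$. Feasibility of $p(y)$ gives $W(y)\ge\mathcal L(y,p(y),\nu(x))$. Strong convexity gives $\mathcal L(x,p(y),\nu(x))\ge W(x)+\frac m2\|\Delta p\|^2$. Therefore

$$W(y)-W(x)\ge\tfrac m2\|\Delta p\|^2+\big[\mathcal L(y,p(y),\nu(x))-\mathcal L(x,p(y),\nu(x))\big]. \tag{4}$$

By Lemma 1, (A2) and (A3), the bracket is at least $-C\|h\|$. Interchanging $x,y$ and adding, we get $m\|\Delta p\|^2\le2C\|h\|$. The same argument applies with the parameter $(x,\gamma)$ in place of $x$, which proves (a).

In case (b), the partial gradient $\mathcal L_x$ is bounded and Lipschitz in $(x,p)$ on bounded sets of $(x,p,\nu)$. With $\xi(x)=\mathcal L_x(x,p(x),\nu(x))$, the bracket in (4) is at least $\langle\xi(x),h\rangle-C\|h\|\|\Delta p\|-C\|h\|^2$. Hence

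$$W(y)-W(x)-\langle\xi(x),h\rangle\ge\tfrac m4\|\Delta p\|^2-C_1\|h\|^2 .$$

So $p$ satisfies (3) with $V=\frac4m(W+C_1\|\cdot\|^2)$, and $v=p-I$ is convexly dominated too. $\square$

**Theorem 2.** *Suppose that (A1)–(A3) hold, $\gamma:[0,\infty)\to[0,\gamma_1]$ is continuous, and $g'(x):H\to X$ is compact for every $x$. Then every $x_0\in H$ is the initial point of a trajectory, and every trajectory extends to $+\infty$.*

*Proof.* Let $\alpha$ denote the Kuratowski measure of noncompactness. We use Szufla's theorem [12]: if $J$ is a compact interval, $B$ is a closed ball, and $f:J\times B\to H$ is continuous and bounded with $\alpha(f(J\times A))\le k\alpha(A)$ for all $A\subseteq B$, then $x'=f(t,x)$ has a local solution starting at the centre of $B$ at the left end of $J$. By Theorem 1(a), only the condition on $\alpha$ has to be checked.

Let $\Pi(x,w)$ be the minimizer of $\frac12\langle G(x)(p-x),p-x\rangle+\langle w,p\rangle$ over $p\in U_0$. Adding the optimality conditions at two pairs $(x,w)$ shows that $\Pi$ is Lipschitz on bounded sets. By Lemma 1,

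$$p_\gamma(x)=\Pi\big(x,\gamma F(x)+g'(x)^*\nu\big)\quad\text{for some }\nu\text{ with }\|\nu\|\le C,\qquad x\in B.$$

Split $A\subseteq B$ into finitely many sets of diameter at most $r$, and choose a point $x_i$ in each. Every $v_\gamma(x)$ with $x\in A$ lies within $C_1r$ of one of the sets

$$\{\Pi(x_i,\gamma F(x_i)+g'(x_i)^*\nu)-x_i:\ 0\le\gamma\le\gamma_1,\ \|\nu\|\le C\},$$

where $C_1$ depends only on $B$. These sets are relatively compact, because $g'(x_i)^*$ is compact. Thus we may take $k=2C_1$.

By Lemma 1 and Gronwall's inequality, a trajectory on a bounded interval has a bounded derivative. It therefore has a limit at the right end, from which it can be continued. $\square$

## 4. Vector fields generated by the method

To prescribe $p$ on a set $\Omega$, we assign to each $s\in\Omega$ one scalar constraint $g_s$ that produces the value $p(s)$ and does not cut off the other values. Write $\ell_s(x,p)=g_s(x)+\langle\nabla g_s(x),p-x\rangle$.

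**Lemma 2.** *Let $H$ be separable, $a\in H$, $\emptyset\ne\Omega\subseteq H$ and $p:\Omega\to H$. Suppose that convex differentiable functions $g_s:H\to\mathbf R$, $s\in\Omega$, satisfy the following conditions:*

*(i) $g_s(0)$ and $\nabla g_s(0)$ are bounded in $s$, and each $\nabla g_s$ is $\frac18$-Lipschitz;*

*(ii) there is $x_c\ne a$ with $g_s(x_c)\le-\frac18\|x_c-a\|^2$ for all $s$;*

*(iii) $\nabla g_s(s)$ is a positive multiple of $a-p(s)$;*

*(iv) $\ell_s(x,p(x))\le0$ for all $x,s\in\Omega$, with equality for $x=s$.*

*Then there is a model problem with $\max_t g(x)(t)=8\sup_sg_s(x)$ on $H$ and $P_{U(x)}(a)=p(x)$ on $\Omega$. If all $g_s$ are quadratic, so is $g$.*

*Proof.* By (i), the map $\tilde g=(8g_s)_s:H\to\ell_\infty(\Omega)$ is well defined and has a $1$-Lipschitz Fréchet derivative. We transfer it to $C[0,1]$ by the Banach–Mazur argument.

The closed linear span $Z$ of $\tilde g(H)$ and the constant $\mathbf 1$ is separable. The set $S=\{\nu\in Z^*:\|\nu\|=\nu(\mathbf 1)=1\}$ is convex, weak* compact and metrizable. Map the Cantor set continuously onto $S$ and interpolate affinely on the gaps. This gives a continuous surjection $t\mapsto\nu_t$ of $[0,1]$ onto $S$. Put $(Jz)(t)=\nu_t(z)$. Then

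$$\max_t\,(Jz)(t)=\sup_sz_s,\qquad z\in Z .$$

Indeed, $S$ contains the evaluations, while for $\nu\in S$ and large $c$ we have $\nu(z)+c\le\|z+c\mathbf 1\|=\sup_sz_s+c$. So $J$ is an isometry that preserves the order in both directions. For $g=J\tilde g$ we obtain

$$U(x)=\{y:\ell_s(x,y)\le0\text{ for all }s\}.$$

Let $x\in\Omega$. By (iv), $p(x)\in U(x)$. By (iii) and (iv), the constraint with $s=x$ reads $\langle a-p(x),y-p(x)\rangle\le0$. Hence $p(x)=P_{U(x)}(a)$.

By (ii), $x_c$ is a Slater point. If $\lambda^*$ is a multiplier, then $x_*$ minimizes the Lagrangian, so

$$0\le\tfrac12\|x_*-a\|^2\le\tfrac12\|x_c-a\|^2+\langle\lambda^*,g(x_c)\rangle\le(\tfrac12-\|\lambda^*\|)\|x_c-a\|^2 .$$

Thus $\|\lambda^*\|\le\frac12$. $\square$

The next theorem is a converse to both parts of Theorem 1.

**Theorem 3.** *Let $D$ be a nonempty bounded subset of a separable Hilbert space $E$, let $f:D\to E$ be $\frac12$-Hölder, and let $N>2$. For every sufficiently large $R$ there is a model problem in $H=E\times\mathbf R$, with $a=0$, such that $\Omega=D\times[2R,NR]$ consists of Slater points and*

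$$v(z,u)=\big(f(z),\ \pi(z,u)-u\big),\qquad (z,u)\in\Omega .$$

*Here $\pi$ is continuous, Lipschitz in $u$ uniformly in $z$, and $0<\pi<2R$. If $f$ is convexly dominated, then $g$ can be chosen quadratic.*

*Proof.* Put $b(z)=z+f(z)$. In both cases

$$2\|b(z')-b(z)\|^2+\|z'-z\|^2\le V(z')-V(z)-\langle\xi(z),z'-z\rangle+B\|z'-z\| \tag{5}$$

on $D$, with $\xi$ bounded and $V$ Lipschitz. In the convexly dominated case we take $B=0$. In the Hölder case we take $V=0$, $\xi=0$ and $B$ large. Constants in $O(\cdot)$ below are independent of $R$ and of the points of $\Omega$.

First, we define $p$. With $A=3(B+1)$, put

$$w(u)=\frac A{2R}\big(u-(N+1)R\big)^2,\qquad W(z,u)=\tfrac12R^2+V(z)+w(u),$$

$$\pi=\sqrt{2W-\|b\|^2},\qquad p=(b,\pi).$$

Then $W=\frac12\|p\|^2$, $\pi=R+O(1)$ and $-AN\le w'\le-A$ on $\Omega$. Fix $s=(z,u)\in\Omega$ and put $\zeta=(\xi(z),w'(u))$. For $x\in\Omega$ write $h=x-s$, and let $\Delta$ denote the increment from $s$ to $x$. From $\Delta(\pi^2)=2\Delta W-\Delta\|b\|^2$ we get

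$$|\Delta\pi|=O(R^{-1})\big(\|\Delta z\|+|\Delta u|+\|\Delta b\|\big).$$

So $\pi$ has the stated properties. For large $R$, (5) gives

$$\|\Delta p\|^2\le2\|\Delta b\|^2+\|\Delta z\|^2+\frac A{2R}|\Delta u|^2\le\Delta W-\langle\zeta,h\rangle+B\|h\|. \tag{6}$$

Second, with $v=p-I$, we find a convex function $\phi_s$ with $O(R^{-1})$-Lipschitz gradient such that

$$\phi_s(0)=0,\quad\nabla\phi_s(0)=0,\quad\langle\nabla\phi_s(h),v(s)\rangle\le\langle\zeta,h\rangle-B\|h\|. \tag{7}$$

Note that $v(s)=(f(z),\pi-u)$ and $u-\pi\ge R-O(1)$. Hence $\langle\zeta,v(s)\rangle\ge R$ for large $R$. In the convexly dominated case the quadratic form

$$\phi_s(h)=\frac{\langle\zeta,h\rangle^2}{2\langle\zeta,v(s)\rangle}$$

has the required properties. In the Hölder case let $\omega=v(s)/\|v(s)\|=(0,-1)+O(R^{-1})$ and

$$\phi_s(h)=\frac1{\|v(s)\|}\Big(\tfrac12\|\zeta\|\,\|h\|^2-(B+1)\langle\omega,h\rangle\|h\|\Big).$$

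The function $\langle\omega,h\rangle\|h\|$ is $C^1$, and its Hessian has norm at most $3$ for $h\ne0$. Since $\|\zeta\|\ge A$, the function $\phi_s$ is convex, and its gradient is $O(R^{-1})$-Lipschitz. Moreover,

$$\langle\nabla\phi_s(h),v(s)\rangle\le\|\zeta\|\langle\omega,h\rangle-(B+1)\|h\|.$$

This gives (7), because $\|\zeta\|\omega=\zeta+O(R^{-1})$.

Finally, we apply Lemma 2 to

$$g_s(x)=\langle p(s),p(s)-x\rangle+\phi_s(x-s).$$

Conditions (i) and (iii) hold for large $R$. Since $v(x)=v(s)+\Delta p-h$,

$$\ell_s(x,p(x))=-\langle p(s),\Delta p\rangle+\big[\phi_s(h)+\langle\nabla\phi_s(h),\Delta p-h\rangle\big]+\langle\nabla\phi_s(h),v(s)\rangle .$$

This vanishes for $x=s$. The first term equals $\frac12\|\Delta p\|^2-\Delta W$. By convexity, the bracket is at most $\phi_s(\Delta p)\le\frac12\|\Delta p\|^2$. So (6) and (7) give (iv).

If $x=(z',u')$ belongs to $\Omega$ or equals $x_c=(0,2R)$, then

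$$g_s(x)=R^2-Ru'+O(R)\le-\tfrac12R^2 .$$

This proves (ii) and shows that $\Omega$ consists of Slater points. $\square$

## 5. Termination in finite time

If $g$ is affine, then $U(x)=U$ and the right-hand side of (2) is locally Lipschitz in $x$. The degree of $g$ in the next theorem is therefore the least possible.

**Theorem 4.** *In every infinite-dimensional separable Hilbert space there are a model problem with quadratic $g$ and a nonempty open set $O$ of Slater points with the following property. For each $x_0\in O$ there is $T\in(0,1)$ such that exactly one trajectory on $[0,T]$ starts at $x_0$, and none exists on a longer interval $[0,T']$. Moreover, $x(T)\ne x_*$.*

*Proof.* Let $Y=L^2(0,1)$, let $\Lambda$ be multiplication by the variable $\lambda\in(0,1)$, and let $\mathbf 1\in Y$ be the constant function. On $D=\{(\sigma,y)\in\mathbf R\times Y:|\sigma|\le1,\ \|y\|\le1\}$ define $f=(1,k)$ by

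$$k(\sigma,y)=\frac{3\sigma y+\sigma_+\Lambda(\sigma^2\mathbf 1-y)}{\varrho},\qquad\varrho=\sqrt{\sigma^4+\|y\|^2},\qquad k(0,0)=0,$$

where $\sigma_+=\max\{\sigma,0\}$.

First, we show that $f$ is convexly dominated. Let $\omega=(\omega_0,\omega_1)=(\sigma^2,y)/\varrho$, with $\omega=(1,0)$ at the origin. Then $\|\omega\|=1$ and $k=3\sigma\omega_1+\sigma_+\Lambda(\omega_0\mathbf 1-\omega_1)$. Marking the values at a second point by a bar, we have

$$\|k\|\le5|\sigma|,\qquad\|\bar k-k\|\le5|\bar\sigma|\,\|\bar\omega-\omega\|+5|\bar\sigma-\sigma| .$$

On the other hand,

$$\bar\varrho-\varrho-2\sigma\omega_0(\bar\sigma-\sigma)-\langle\omega_1,\bar y-y\rangle=\tfrac12\bar\varrho\|\bar\omega-\omega\|^2+\omega_0(\bar\sigma-\sigma)^2\ge\tfrac12\bar\sigma^2\|\bar\omega-\omega\|^2 .$$

So (3) holds with $V=100\varrho+50\sigma^2$.

Apply Theorem 3 with $N=7$ and put

$$O=\{(\sigma,y,u):-1<\sigma<0,\ \|y\|<\sigma^2,\ 6R<u<7R\}.$$

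For $x_0=(\sigma_0,y_0,u_0)\in O$ let $T=-\sigma_0$. In $\Omega$ the system (2) is

$$\sigma'=1,\qquad y'=k(\sigma,y),\qquad u'=\pi-u .$$

For $\sigma<0$ the map $k$ is locally Lipschitz, and

$$(y/\sigma^2)'=\Big(\frac2{|\sigma|}-\frac{3|\sigma|}{\varrho}\Big)\,y/\sigma^2 .$$

While $\|y\|\le\sigma^2$ we have $\varrho\le\sqrt2\sigma^2$, so the coefficient is negative and the inequality $\|y\|<\sigma^2$ persists. Also $u$ decreases, and $u(t)\ge u_0e^{-t}>2R$ for $t\le1$. Hence there is exactly one trajectory on $[0,T]$. It ends at an interior point $(0,0,u(T))$ of $\Omega$. This point is interior to $U$ and differs from $a$, so it is not $x_*$.

Second, suppose that the trajectory can be continued. Then $dy/d\sigma=k(\sigma,y)$, $y(0)=0$, has a solution on some interval $[0,\varepsilon]$. The function $\eta=y/\sigma^2$ is bounded on $(0,\varepsilon]$, because $\|k\|\le5\sigma$. Put $r=\sqrt{1+\|\eta\|^2}$ and introduce the time $\theta\in(-\infty,0]$ by $d\theta=d\sigma/(\sigma r)$. Then

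$$\frac{d\eta}{d\theta}=(3-2r)\eta+\Lambda(\mathbf 1-\eta)=\nabla\mathcal J(\eta),$$

where

$$\mathcal J(\eta)=\tfrac32r^2-\tfrac23r^3-\tfrac12\langle\Lambda(\eta-\mathbf 1),\eta-\mathbf 1\rangle .$$

On $r\ge1$, the cubic attains its maximum $\frac98$ only at $r=\frac32$. The last term vanishes only at $\eta=\mathbf 1$, where $r=\sqrt2$. Consequently

$$\mathcal J(\eta(\theta))\le\mathcal J(\eta(0))<\tfrac98,\qquad\theta\le0. \tag{8}$$

Since $\mathcal J$ is bounded along the solution, $\int_{-\infty}^0\|\nabla\mathcal J\|^2d\theta<\infty$. So there are points $\eta_n=\eta(\theta_n)$ such that $\nabla\mathcal J(\eta_n)\to0$, $\eta_n$ converges weakly, and $3-2r_n\to c\le1$. Then $(\Lambda-c)\eta_n\to\Lambda\mathbf 1$ in norm. There are three cases.

- If $0<c\le1$, the weak limit equals $\lambda/(\lambda-c)$, which is not in $L^2(0,1)$.
- If $c<0$, then $\Lambda-c$ is invertible, so $\eta_n\to\lambda/(\lambda-c)$ in norm. This function has norm less than $1$, whence $c\ge3-2\sqrt2>0$.
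- If $c=0$, then $r_n\to\frac32$ and $\Lambda(\eta_n-\mathbf 1)\to0$. So $\mathcal J(\eta_n)\to\frac98$, contrary to (8).

Each case is impossible, and the theorem is proved. $\square$

With $Y=\mathbf R$ and $\Lambda=0$, the same construction gives a quadratic model problem in $\mathbf R^3$ in which every trajectory from $O$ branches. Both $y=0$ and $y=\frac{\sqrt5}2\sigma^2$ continue it.

## 6. A problem with only one trajectory

Theorem 3 prescribes the field only on a bounded set away from the solution. To control it on all of $H$ we need a global counterpart of the functions $\phi_s$.

**Lemma 3.** *There is an absolute constant $M_1$ such that for each $s\in H\setminus\{0\}$ there is $\Psi_s\in C^1(H)$ with the following properties:*

*(i) $\Psi_s(s)=0$, $\nabla\Psi_s(s)=0$, and $\nabla\Psi_s$ is $M_1$-Lipschitz;*

*(ii) $\Psi_s$ is locally convex on $\{\|x\|>4\|s\|\}$;*

*(iii) $\Psi_s(x)+\langle\nabla\Psi_s(x),p-x\rangle\le-\|s\|\,\|x-s\|$ whenever $\|p\|\le\frac1{10}\|x\|$.*

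*Proof.* Put

$$h=x-s,\qquad w=\|x\|^2-\|s\|^2,\qquad n=\sqrt{\|x\|^2+\|s\|^2},\qquad\psi=\frac wn\|h\| .$$

The function $w/n$ has gradient $2x/n-wx/n^3$, of norm at most $3$, and Hessian of norm at most $C/n$. Also $|w/n|\le\sqrt2\|h\|$ and $\|h\|\le\sqrt2n$. Hence $\psi$ is $C^1$, $\|\nabla\psi\|\le4.5\|h\|$, and the Hessian of $\psi$ is bounded for $x\ne s$ by an absolute constant $M_0$.

Using $2\langle h,x\rangle=w+\|h\|^2$ and $w\le n^2$, we find for $x\ne s$

$$n\big(\psi-\langle\nabla\psi,x\rangle\big)=\|h\|\Big(\frac w2-2\|x\|^2+\frac{w\|x\|^2}{n^2}\Big)-\frac{w^2}{2\|h\|}\le-\tfrac12n^2\|h\| .$$

For $\|p\|\le\frac1{10}\|x\|$ it follows that $\psi+\langle\nabla\psi,p-x\rangle\le-\frac1{20}n\|h\|$.

Next let $d=(\|x\|-2\|s\|)_+$ and $\chi=d^2$. This function vanishes near $s$ and has a $2$-Lipschitz gradient. Its Hessian is at least $I$ for $\|x\|>4\|s\|$, and

$$\chi+\langle\nabla\chi,p-x\rangle\le d(d-1.8\|x\|)\le0 .$$

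So $\Psi_s=20(\psi+M_0\chi)$ has the three properties. $\square$

We also need some estimates for Shkarin's truncation map [9], [10]. For $y\in\ell_2$ let $Q_jy=(0,\dots,0,y_j,y_{j+1},\dots)$, and define

$$\Phi(y)_j=\varphi(\|Q_jy\|)\,y_j,\qquad\varphi(r)=\min\{1,(2-r)_+\}.$$

For $\varepsilon,d\in(0,1]$ put $\Theta_\varepsilon(d,y)=\varepsilon d\,\Phi\big(y/(\varepsilon d^2)\big)$, and let $\Theta_\varepsilon(0,y)=0$. For $d>0$,

$$Q_n\Theta_\varepsilon(d,y)=Q_ny/d\qquad\text{if }\|Q_ny\|\le\varepsilon d^2. \tag{9}$$

**Lemma 4.** *We have $\|\Theta_\varepsilon(d,y)\|\le2\varepsilon d$. With an absolute constant $C$, the function $\langle y,\Theta_\varepsilon(d,y)\rangle$ is bounded by $C\varepsilon$ and is $C\varepsilon$-Lipschitz on $[0,1]\times\ell_2$, and*

$$\|\Theta_\varepsilon(d,y)\|\,\|\Theta_\varepsilon(\bar d,\bar y)-\Theta_\varepsilon(d,y)\|\le C\varepsilon\big(|\bar d-d|+\|\bar y-y\|\big).$$

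*Proof.* Put $\Gamma(y)=\langle y,\Phi(y)\rangle$. Given $y,\bar y$, let $n$ be the first index for which one of $\|Q_ny\|,\|Q_n\bar y\|$ is less than $2$, say $\|Q_ny\|<2$. The coordinates of $\Phi(y)$ and $\Phi(\bar y)$ with $j<n$ vanish. Taking $\bar y=y$, we see that $\|\Phi\|\le2$ and $|\Gamma|\le4$. In general, since $\varphi$ is $1$-Lipschitz,

$$\|\Phi(y)-\Phi(\bar y)\|\le\|y-\bar y\|\,\|Q_ny\|+\|y-\bar y\|\le3\|y-\bar y\|,$$

$$|\Gamma(y)-\Gamma(\bar y)|=|\langle Q_ny,\Phi(y)-\Phi(\bar y)\rangle+\langle y-\bar y,\Phi(\bar y)\rangle|\le8\|y-\bar y\| .$$

If $\bar y=ty$ with $t\ge1$, then replacing $y$ by $Q_ny$ changes none of the values of $\Phi$ and $\Gamma$ involved. So both increments are at most $C\min\{1,t-1\}$. For $t=d^2/\bar d^{\,2}$ with $0<\bar d\le d$, this minimum is at most $8(d-\bar d)/d$.

It follows that $\Theta_\varepsilon$ and $\langle y,\Theta_\varepsilon\rangle=\varepsilon^2d^3\Gamma(y/(\varepsilon d^2))$ are $C\varepsilon$-Lipschitz in $d$. In $y$, their Lipschitz constants are at most $3/d$ and $8\varepsilon d$. Together with $\|\Theta_\varepsilon\|\le2\varepsilon d$, this gives all the claims. $\square$

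**Theorem 5.** *In every infinite-dimensional separable Hilbert space there is a model problem whose only trajectory, on any nondegenerate interval, is $x(t)\equiv x_*$.*

*Proof.* Fix a unit vector $a$, and put $\kappa=\frac1{100}$ and $\rho(x)=\sqrt{1+\|x\|^2}$. We start from the single constraint

$$g_0(x)=\langle a,x\rangle+\kappa(\rho(x)-1),\qquad\kappa\rho^{-3}I\le g_0''\le\kappa I,$$

and perturb its normal by a small field $\delta$.

*Step 1: the map $p$.* Suppose that $\delta:H\to a^\perp$ satisfies

$$\|\delta(x)\|\le\kappa\min\{1,\|x\|\},\qquad\langle x,\delta(x)\rangle\text{ is bounded by }1\text{ and }1\text{-Lipschitz}. \tag{10}$$

Define

$$p=a-\mu(\nabla g_0-\delta),\qquad\mu=\frac{\langle\nabla g_0,a\rangle-\kappa(1-1/\rho)}{\|\nabla g_0\|^2-\kappa\langle x,\delta\rangle/\rho}. \tag{11}$$

Here $\nabla g_0=a+\kappa x/\rho$, and the denominator equals $\langle\nabla g_0,\nabla g_0-\delta\rangle$. Since $\ell_0(x,p)=\langle\nabla g_0(x),p\rangle-\kappa(1-1/\rho)$, we have

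$$\ell_0(x,p(x))=0,\qquad x\in H. \tag{12}$$

Each of $\|\kappa x/\rho\|$, $\kappa(1-1/\rho)$ and $\|\delta\|$ is at most $\vartheta=\kappa\min\{1,\|x\|\}$. The denominator in (11) therefore differs both from $1$ and from the numerator by at most $2\vartheta+2\vartheta^2$. Hence

$$|\mu-1|\le3\vartheta,\qquad\|p(x)\|\le6\vartheta\le\tfrac1{10}\min\{1,\|x\|\}. \tag{13}$$

By (10), the maps $\mu$ and $\mu\nabla g_0$ are Lipschitz with absolute constants.

*Step 2: the field $\delta$.* Choose mutually orthogonal subspaces $Y_k\subset a^\perp$, $k\ge1$, each identified with $\ell_2$. Let $P_k$ be the orthogonal projection onto $Y_k$, and let $b_k\in Y_k$ be a unit vector with all coordinates nonzero. Enumerate the pairs of rationals $(\alpha_k,l_k)$ with $0<l_k<1$. Put $\tau(x)=-\ln\|x\|$ and

$$I_{kj}=[\alpha_k+(j-1)l_k,\ \alpha_k+jl_k],\qquad d_{kj}(x)=\operatorname{dist}\big(\tau(x),\mathbf R\setminus I_{kj}\big),\qquad j=1,2,3,$$

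with $d_{kj}(0)=0$. These functions are Lipschitz, do not exceed $\frac12$, and vanish outside the shell $\Sigma_k=\{\alpha_k\le\tau\le\alpha_k+3l_k\}$. For $\varepsilon_k\in(0,1]$ define $\delta_k:H\to Y_k$ by

$$\delta_k(x)=-4\Theta_{\varepsilon_k}(d_{k1}(x),P_kx)+\varepsilon_kd_{k2}(x)b_k+4\Theta_{\varepsilon_k}(d_{k3}(x),P_kx).$$

By Lemma 4 there is $C_k$, independent of $\varepsilon_k$, such that $\delta_k$ and $\langle x,\delta_k\rangle$ are bounded by $C_k\varepsilon_k$, the latter function is $C_k\varepsilon_k$-Lipschitz, and

$$\|\delta_k(s)\|\,\|\delta_k(x)-\delta_k(s)\|\le C_k\varepsilon_k\|x-s\|,\qquad x,s\in H. \tag{14}$$

To check (14), note that at most one of the three numbers $d_{kj}(s)$ is nonzero. The corresponding term is Lipschitz if $j=2$, and is covered by Lemma 4 otherwise. A term with $d_{kj}(s)=0$ has increment at most $8\varepsilon_k|d_{kj}(x)-d_{kj}(s)|$.

Let $\delta=\sum_k\delta_k$. Condition (10) holds if

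$$C_k\varepsilon_k\le2^{-k}\kappa\inf_{s\in\Sigma_k}\min\{1,\|s\|\}.$$

Writing $\Delta$ for the increment from $s$ to $x$, we have

$$\Delta p=-\Delta(\mu\nabla g_0)+(\Delta\mu)\,\delta(x)+\mu(s)\Delta\delta .$$

By orthogonality, $\langle\delta(s),\Delta\delta\rangle=\sum_k\langle\delta_k(s),\Delta\delta_k\rangle$. So Step 1 and (14) give, with an absolute constant $C_0$,

$$|\langle\delta(s),\Delta p\rangle|\le C_0\|x-s\|\sum_{k:\,s\in\Sigma_k}C_k\varepsilon_k .$$

Put $\beta(s)=\kappa M_1^{-1}(1+25\|s\|^2)^{-3/2}$. The infimum of $\beta(s)\|s\|$ over $\Sigma_k$ is positive. We decrease $\varepsilon_k$ until $C_0C_k\varepsilon_k$ is at most $2^{-k}$ times this infimum. Then

$$|\langle\delta(s),p(x)-p(s)\rangle|\le\beta(s)\|s\|\,\|x-s\|,\qquad x,s\in H. \tag{15}$$

*Step 3: the constraints.* We apply Lemma 2 with $\Omega=H$ to $g_0$ and the functions

$$g_s(x)=g_0(x)-\langle\delta(s),x-p(s)\rangle+\beta(s)\Psi_s(x),\qquad s\ne0 .$$

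On $\{\|x\|<5\|s\|\}$ we have $g_0''\ge M_1\beta(s)I$. With Lemma 3(i) and (ii), this shows that $g_s$ is locally convex everywhere, hence convex. Its gradient is $2\kappa$-Lipschitz. For $\|x\|\le1$,

$$\beta(s)|\Psi_s(x)|\le\tfrac12M_1\beta(s)(1+\|s\|)^2\le\kappa,$$

and similarly $\beta(s)\|\nabla\Psi_s(0)\|\le\kappa$. This gives condition (i) of Lemma 2. It also gives $g_s(-a)\le-1+4\kappa\le-\frac12$, which is (ii) with $x_c=-a$.

Next, $\nabla g_s(s)=\nabla g_0(s)-\delta(s)=(a-p(s))/\mu(s)$, which is (iii). By (12), for $s\ne0$,

$$\ell_s(x,p(x))=-\langle\delta(s),p(x)-p(s)\rangle+\beta(s)\big(\Psi_s(x)+\langle\nabla\Psi_s(x),p(x)-x\rangle\big).$$

This vanishes for $x=s$, and it is nonpositive by (13), (15) and Lemma 3(iii). Together with (12) for $s=0$, this is (iv).

We have obtained a model problem with $v(x)=p(x)-x$ on all of $H$. Since $p(0)=0$, we have $0\in U(0)$, that is, $0\in U$. As $0$ is the projection of $a$ onto $U(0)\supseteq U$, it follows that $x_*=0$.

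*Step 4: there are no other trajectories.* Suppose that a trajectory is not identically zero. On a subinterval where $x(t)\ne0$, (13) gives

$$0.9\le\frac d{dt}\tau(x(t))\le1.1 .$$

So for some $k$ the function $\tau(x(t))$ runs through all of $I_{k1}\cup I_{k2}\cup I_{k3}$. Let $t_0<t_1<t_2<t_3$ be the times at which it passes the midpoint of $I_{k1}$, the two ends of $I_{k2}$, and the midpoint of $I_{k3}$. By (11), $y=P_kx$ satisfies

$$y'=-cy+\mu\,\delta_k(x),\qquad c=1+\kappa\mu/\rho\in[1,2],\qquad\mu\ge0.9 .$$

Put $d(t)=d_{k1}(x(t))$ on $[t_0,t_1]$ and $d(t)=d_{k3}(x(t))$ on $[t_2,t_3]$. Then $|d'|\le1.1$ and $d(t_1)=d(t_2)=0$. Choose $n$ so large that $z=Q_ny$ satisfies $\|z\|<\varepsilon_kd^2$ at both $t_0$ and $t_3$. As long as this inequality holds, (9) gives

$$(z/d^2)'=\Big(-c+\frac{\mp4\mu-2d'}d\Big)\,z/d^2,$$

with the upper sign on $[t_0,t_1)$ and the lower sign on $(t_2,t_3]$.

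On the first interval the coefficient is negative, so the inequality persists forward from $t_0$, and $z(t_1)=0$. On the second it is at least $-2+1.4/d>0$, so the inequality persists backward from $t_3$, and $z(t_2)=0$.

On $[t_1,t_2]$, however, $z'=-cz+\mu\varepsilon_kd_{k2}(x)\,Q_nb_k$. Since $z(t_1)=0$, the vector $z(t_2)$ is a positive multiple of $Q_nb_k\ne0$. This contradiction proves the theorem. $\square$

The difficulty in this example belongs to continuous time. By (13), the iteration $x_{n+1}=x_n+hv(x_n)$ satisfies $\|x_{n+1}\|\le(1-0.9h)\|x_n\|$ for $0<h\le1$, so it converges linearly from every initial point.

Our counterexamples use the positive cone of $C[0,1]$. We do not know whether existence can also fail for the positive cone of the space of convergent sequences, which Theorem 2 does not cover in general.
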